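# The Power of Differentially Private Automata on Threshold Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** DiP automata model online algorithms that read a stream of query answers. Their privacy can be decided when they are *output-distinct*, that is, when the outputs reveal the run. We ask what this class can accomplish, and what it misses, for $n$ adaptively chosen threshold queries under pure $\epsilon$-differential privacy.

We introduce *log-concave programs*. They include private, non-blocking, output-distinct automata with any number of variables, and adaptive compositions of these with arbitrary one-shot pure mechanisms, all read at finite precision. Suppose such a program solves a task whenever the queries keep a margin $R$ from the threshold, where $1\le\epsilon R\le n$. We show that the one-variable sparse vector technique, with a computationally unbounded controller, solves it with margin $O(R\log^4 n)$, at an arbitrarily small constant increase in failure probability.

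This fails for general private algorithms. Let $\epsilon\le1$ and $7\sqrt n\le s\le n/4$. To answer $(n+s)/2$ queries correctly with probability $3/4$, log-concave programs need error $\Theta(s/\epsilon)$, while a new online algorithm achieves $O((s^2/n+\log n)/\epsilon)$ on all inputs. Under a margin promise, a gap of $\log^2 n$ against $\sqrt n$ already separates general DiP automata from non-blocking output-distinct ones.

## 1 Introduction

Differential privacy [7] limits how much the result of an analysis can depend on one person's data. Published privacy proofs have often been wrong, notably for variants of the sparse vector technique [9, 16]. This has prompted a search for classes of programs whose privacy can be decided. Such a class is useful to the extent that it contains good algorithms.

We examine this issue for online algorithms. Chadha, Sistla and Viswanathan [3] modeled them by DiP automata, which compare noisy inputs with a stored value. With Bhusal [4], they allowed many stored values and showed that privacy of output-distinct automata is PSPACE-complete. They observe that more variables give a more expressive model. They also propose two further steps: adding arithmetic, and dropping output distinction.

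Do any of these extensions let us solve a problem more accurately? Offline, the corresponding question has a familiar answer: every pure mechanism is an exponential mechanism, up to a factor of two in $\epsilon$ [18]. That argument does not apply to an algorithm that must answer before the rest of its input arrives.

**Contributions.** We answer the question for threshold queries under pure privacy, with finitely many outputs and a finite horizon $n$. Our tool is the class of log-concave programs. It covers the non-blocking automata certified by [4], their extensions with affine guards and assignments, and their compositions with one-shot pure mechanisms.

First, *variables and affine arithmetic help by at most a polylogarithmic factor* on tasks with a margin $R$, where $1\le\epsilon R\le n$. For constant simulation error, sparse vector simulates every log-concave program with $O(\log^4 n)$ times the margin (Theorem 3). The simulation may ask arbitrary sensitivity-one queries and need not be efficient.

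Second, *hidden branches can help exponentially*. Consider getting $(n+s)/2$ threshold queries right with probability $3/4$, where $s=\lceil7\sqrt n\rceil$ and $\epsilon\le1$. Every log-concave program needs error $\Omega(\sqrt n/\epsilon)$. We give an algorithm with error $O(\log n/\epsilon)$ that needs no margin promise (Theorem 6). So composition and sparse vector do not suffice for online pure privacy. Under the promise, a four-variable DiP automaton that is not output-distinct achieves margin $O(\log^2n/\epsilon)$ (Theorem 7).

Third, we determine the best margin for every threshold task, up to a constant factor and an additive $O(\log n/\epsilon)$ at constant failure probability (Theorem 5). It follows that the $\sqrt n$ gap is the largest possible for margin tasks, up to logarithms (Proposition 8).

The simulation and the lower bound both come from one inequality, which bounds the total influence of fresh inputs on a log-concave program (Theorem 2).

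**Organization.** Section 2 fixes notation, and Section 3 defines log-concave programs. Section 4 proves the influence inequality. Section 5 gives the simulation and Section 6 the separations. Sections 7–9 cover related work, restrictions and conclusions. Proofs that are only sketched in the text are given in full in the appendices.

## 2 Preliminaries

**Sequences and distributions.** Fix $n\ge2$ and write $a_{\le t}=(a_1,\dots,a_t)$. The distribution $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$. We write TV for total variation distance and KL for relative entropy in nats. We use the standard bound
$$\mathrm{Hel}^2(p,q):=\sum(\sqrt p-\sqrt q)^2\le \mathrm{KL}(p\|q).$$

**Differential privacy.** As in [4], two real vectors are *adjacent* if they differ by at most 1 in every coordinate. In round $t$, an online algorithm reads $a_t\in\mathbb R$ and emits a symbol $o_t$ from a finite set $\Gamma$. It is *$\epsilon$-private* if the probabilities of each $o\in\Gamma^n$ on adjacent streams are within a factor $e^\epsilon$. A *query* is a map from stream prefixes to $\mathbb R^d$ that preserves adjacency.

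**Tasks.** An *adversary* chooses $a_t$ as a function of $o_{<t}$. It has *margin* $R$ if always $|a_t|\ge R$. Margins are positive integers. A *sign adversary* $X$ chooses $x_t\in\{\pm1\}$ in the same way, and $RX$ plays $a_t=Rx_t$.

A *task* is a set $T\subseteq\{\pm1\}^n\times\Gamma^n$. An algorithm *solves $T$ with margin $R$ and failure $\beta$* if $\Pr[(\operatorname{sign}a,o)\in T]\ge1-\beta$ against every adversary with margin $R$.

**Example 1.** The task $\mathrm{Edge}(s)$ has $\Gamma=\{\pm1\}$ and requires $\sum_t o_tx_t\ge s$. It also has a version without a promise. Call $o_t$ *correct* if $o_ta_t\ge-\alpha$. An algorithm solves $\mathrm{Edge}(s)$ with *error $\alpha$* and failure $\beta$ if, against every adversary, at least $(n+s)/2$ answers are correct with probability at least $1-\beta$. Error $\alpha$ implies margin $\lfloor\alpha\rfloor+1$.

**Controllers and sparse vector.** A *controller* uses a mechanism without seeing the stream. In round $t$ it feeds the mechanism a bounded number of queries on $a_{\le t}$ and then emits $o_t$. Its choices depend only on public coins and on the responses so far. It reads a real-valued response through a finite partition of $\mathbb R$ into intervals.

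The *sparse vector mechanism* with cutoff $c$ draws $\theta\sim\mathrm{Lap}(2/\epsilon)$. For each input $u$ it reports whether $u+\mathrm{Lap}(4c/\epsilon)\ge\theta$, and it stops after $c$ positive reports. It is $\epsilon$-private [16]. By rescaling, inputs at distance $d$ give probabilities within a factor $e^{\epsilon d}$, for every real $d>0$. It is an output-distinct DiP automaton with one variable. Together with a controller, it forms a *sparse vector program of cost $\epsilon$*.

## 3 Log-concave Programs

**Definition 1.** A *log-concave tree of cost $\epsilon$* is a finite rooted tree with the following data.

Each internal node $v$ has a round $r(v)\in\{1,\dots,n\}$, a vector $u_v$ of real variables, and a query $q_v$ on $a_{\le r(v)}$ of the same dimension. Leaves have round $n+1$, and rounds do not decrease along paths.

Each node $v$ has a positive function $N_v$ of the variables of its proper ancestors. These functions satisfy:

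- **Consistency:** $N_{\rm root}=1$, and $\sum_{w\text{ child of }v}N_w=N_v$ identically for internal $v$.
- **Log-concavity:** $\ln N_v$ is concave.
- **Privacy:** $|\ln N_v(u)-\ln N_v(u')|\le\epsilon$ for adjacent $u,u'$.

On a stream $a$, we set $u_v=q_v(a_{\le r(v)})$ and move from $v$ to its child $w$ with probability $N_w/N_v$. Let $\rho_t$ be the first node visited whose round exceeds $t$. The output $o_t$ is a given function of $t$ and $\rho_t$.

A *log-concave program of cost $\epsilon$* runs one of finitely many such trees, chosen at random independently of the input. It is $\epsilon$-private.

Recall that a DiP automaton [4] has finitely many states and real variables. In each step it draws a Laplace sample. At an input state, it adds the input to the sample and takes a transition guarded by a conjunction of comparisons with the variables. It may store the sample, and it outputs a symbol or a noisy value.

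Call the automaton *complete* (non-blocking) if some guard always holds at every state that has outgoing transitions. Call it *$\epsilon$-run-private* if it remains $\epsilon$-private when its run is revealed along with its outputs. For output-distinct automata this is the same as privacy. For a well-formed automaton of weight $\mathfrak D$, the sufficiency proof in [4] establishes $\mathfrak D\epsilon$-run-privacy.

**Proposition 1.** *A controller together with any of the following is a log-concave program.*

1. *A complete $\epsilon$-run-private DiP automaton, at cost $\epsilon$. Affine assignments and conjunctions of affine guards may be allowed.*
2. *One call to any $\epsilon$-private mechanism with finite range on the current prefix, at cost $2\epsilon$.*
3. *Any adaptive interleaving of independent instances of these, at the largest total cost along a path.*

*Proof.* Fix the public coins.

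For (1), a node is a run together with an interval for each real output. It occurs when the noisy samples lie in a certain convex set. Their density is jointly log-concave in the samples and the inputs. Marginals of log-concave functions are log-concave [20], so the node's probability is log-concave in the inputs. By run-privacy it is positive everywhere or nowhere, and we delete nodes of the second kind. Completeness gives consistency.

For (2), query $u_y=\epsilon^{-1}\ln\Pr[\text{output }y]$ for each possible output $y$. Return $y$ with probability $e^{\epsilon u_y}/\sum_z e^{\epsilon u_z}$. This function is log-concave and has cost $2\epsilon$.

For (3), multiply the functions of the instances. ∎

## 4 Log-concave Programs Have Bounded Influence

Fix a tree of cost $\epsilon$, a margin $R$, and any distribution on sign adversaries $X$. Let $P_X$ be the law of the path against $RX$, and let $P_0$ be its law on the zero stream. Write $\sigma_i=(x_{\le i},\rho_i)$ for the history after round $i$.

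For an interval of rounds $I=(i,j]$, let $p_X$ and $p_0$ be the laws of $\rho_j$ given $\rho_i$ under $P_X$ and $P_0$. Let $X'$ be a conditionally independent copy of $X$ given $\sigma_i$. Define
$$\mathrm{Inf}(I)=\mathbb E\,\mathrm{TV}(p_X,p_{X'}),\qquad J(I)=\mathbb E\,\mathrm{KL}(p_X\|p_0).$$
Thus $\mathrm{Inf}(I)$ measures how much the inputs of $I$ affect the behavior during $I$.

**Theorem 2.** *For every family of disjoint intervals, $\sum_IJ(I)\le\epsilon R$ and $\sum_I\mathrm{Inf}(I)\le6\epsilon R$.*

The first bound uses only privacy. With Pinsker's inequality it gives a total influence of $O(\sqrt{n\epsilon R})$. Log-concavity removes the dependence on $n$.

*Proof.* We may assume that the intervals partition the rounds. By the chain rule and privacy, $\sum_I J(I)=\mathbb E\,\mathrm{KL}(P_X\|P_0)\le\epsilon R$.

*Step 1: gradients exist.* Suppose $N_v$ is differentiable. For each child $w$, log-concavity makes every right partial derivative of $N_w$ at most the left one. These differences sum to zero over $w$, so they all vanish. A concave function that has all its partial derivatives is differentiable. By induction, every $f_w=\ln N_w$ is differentiable.

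For $\|d\|_\infty\le1$ we have $\langle\nabla f_w(u),d\rangle\ge f_w(u+d)-f_w(u)\ge-\epsilon$. Hence $\|\nabla f_w\|_1\le\epsilon$.

*Step 2: gradients form a martingale.* The adversary $X$ and the path to $w$ determine values $u(X,w)$ for the variables above $w$. Let $G_I(X,w)$ be the $\ell_1$ norm of $\nabla f_w(u(X,w))$, restricted to the variables whose round is in $I$.

Differentiate the consistency identity in any variable belonging to a proper ancestor of $v$. This gives
$$\partial f_v=\sum_{w\text{ child of }v}\frac{N_w}{N_v}\,\partial f_w .$$
So, for fixed $X$, each partial derivative at $\rho_j$ is the conditional mean of the same partial derivative at $\rho_n$. By Jensen's inequality,
$$\sum_{I=(i,j]}\mathbb E\,G_I(X,\rho_j)\le\mathbb E\sum_I G_I(X,\rho_n)\le\epsilon.\tag{1}$$

*Step 3: gradients control influence.* Fix $I$, $\sigma_i$, $X$ and $X'$, and put $p=p_X$, $p'=p_{X'}$. For a possible value $w$ of $\rho_j$, the vectors $u(X,w)$ and $u(X',w)$ agree in rounds up to $i$. Elsewhere they differ by at most $2R$. Since $P_X(\rho_i)=P_{X'}(\rho_i)$, concavity gives
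$$\ln\frac{p'(w)}{p(w)}\le2R\,G_I(X,w).$$

For $z\ge1$ we have $z-1\le\ln z+2(\sqrt z-1)^2$. This follows from $\ln(1+y)\ge y-y^2/2$ at $y=\sqrt z-1$. Apply it with $z=p'(w)/p(w)$ wherever $p'(w)\ge p(w)$, multiply by $p(w)$, and sum:
$$\mathrm{TV}(p,p')\le2R\sum_wp(w)G_I(X,w)+2\,\mathrm{Hel}^2(p,p').\tag{2}$$

Given $\sigma_i$, the vectors $\sqrt p$ and $\sqrt{p'}$ are independent and identically distributed, and $\sqrt{p_0}$ is fixed. Therefore
$$\mathbb E\,\mathrm{Hel}^2(p,p')\le2\,\mathbb E\,\mathrm{Hel}^2(p,p_0)\le2J(I).$$
Take expectations in (2), sum over $I$, and use (1). The total is at most $2\epsilon R+4\epsilon R$. ∎

## 5 Sparse Vector Simulates Log-concave Programs on Margin Inputs

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\mathcal P$ be a log-concave program of cost $\epsilon$, let $1\le\epsilon R\le n$ and $0<\gamma\le1/2$, and suppose*
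$$\epsilon'R'\ge C\,\epsilon R\,\gamma^{-1}\ln^4(n/\gamma).$$
*Then there is a sparse vector program $\mathcal S$ of cost $\epsilon'$ such that, against any adversary with margin $R'$ and signs $X$, the output of $\mathcal S$ is within total variation $\gamma$ of the output of $\mathcal P$ against $RX$.*

*In particular, if $\mathcal P$ solves a task with margin $R$ and failure $\beta$, then $\mathcal S$ solves it with margin $R'$ and failure $\beta+\gamma$.*

The bound does not depend on the number of states, variables, queries or output symbols of $\mathcal P$.

*Proof sketch.* We first simulate $\mathcal P$ by an encoder that sees the signs and a decoder that does not. For each dyadic interval of rounds they share a *plan*, a sample of the behavior of $\mathcal P$ on that interval. At the midpoint, the encoder tests the rest of the plan against what it has learned. It speaks only if the plan must be replaced.

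Theorem 2, applied at each scale, bounds both the number of replacements and their information content. In expectation, $O(\epsilon R\log^3n)$ nonzero bits are sent. Sparse vector transmits these bits and pays only for the ones. Appendix A gives the full proof. ∎

## 6 Hidden Branches Are More Powerful

Throughout this section, $0<\epsilon\le1$ and $0<\beta\le1/2$.

### 6.1 The optimal margin

Let $Q$ be a distribution on $\Gamma^n$. A *strategy* $W$ is a randomized online map from signs to outputs, with no privacy requirement. Write
$$L_t(x,o)=\Pr[W(x)\text{ begins with }o_{\le t}]\,/\,Q(o_{\le t}).$$
Call $W$ *$H$-bounded* if its outputs lie in the support of $Q$ and always $L_t\le H$. Call it *$\kappa$-smooth* if flipping one sign changes each $L_t$ by a factor of at most $1+\kappa$.

The following algorithm follows $W$ until about $m$ inputs have come close to the threshold. It then switches to $Q$ without announcing the switch.

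> **Algorithm 1.** Let $\epsilon_0=\epsilon/3$ and $\Delta=\epsilon_0^{-1}\max\{(m-1)\kappa,\ 16\ln(4n(n+1)H/\beta)\}$.
>
> Start *off* with probability $\beta/4$, and *on* otherwise. Draw $\theta\sim\mathrm{Lap}(2/\epsilon_0)$. In round $t$:
>
> 1. If $t\ge m$, let $g_t$ be the $m$-th smallest of $|a_1|,\dots,|a_t|$. If $g_t+\mathrm{Lap}(4/\epsilon_0)\le3\Delta/2+\theta$, raise an *alarm* and turn off permanently.
> 2. Draw a sign $x_t$ whose mean is $a_t/\Delta$ clipped to $[-1,1]$.
> 3. If on, give $x_t$ to $W$ and emit its output. If off, emit a sample of $Q(\cdot\mid o_{<t})$.

Call the noise *small* if every Laplace sample is below $\Delta/4$ in absolute value. This fails with probability at most
$$\delta=(n+1)e^{-\epsilon_0\Delta/16}\le\beta/(4nH).$$
When the noise is small, an alarm implies $g_t<2\Delta$, and a test without an alarm implies $g_t>\Delta$.

**Lemma 4.** *If $W$ is $H$-bounded, and either $m=1$ or $W$ is $\kappa$-smooth, then Algorithm 1 is $\epsilon$-private on all real streams.*

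*Proof.* Outputs outside the support of $Q$ never occur, so fix $o$ with $Q(o)>0$. Let $w_\tau(a)$ be the probability that the first alarm is in round $\tau$, with $\tau=n+1$ if there is none. Let $M_t(a)$ be the mean of $L_t(x,o)$ over the rounded signs. Then
$$F(a):=\frac{\Pr[o\mid a]}{Q(o)}=\frac\beta4+\Big(1-\frac\beta4\Big)\sum_\tau w_\tau(a)M_{\tau-1}(a).$$
All these functions are Lipschitz. We bound their derivatives almost everywhere along a line whose direction has $\ell_\infty$ norm at most 1.

Each $g_t$ is 1-Lipschitz, and the alarms are sparse vector with cutoff 1. So $|w_\tau'|\le\epsilon_0w_\tau$.

The function $M_t$ is multi-affine in the probabilities $\Pr[x_j=1]$. Each of these is $1/(2\Delta)$-Lipschitz and is locally constant where $|a_j|>\Delta$. Hence always $|M_t'|\le nH/\Delta$.

Call $\tau$ *timely* at $a$ if fewer than $m$ indices $j<\tau$ have $|a_j|\le\Delta$. For timely $\tau$, smoothness gives $|M_{\tau-1}'|\le(m-1)\kappa M_{\tau-1}/\Delta\le\epsilon_0M_{\tau-1}$. If $m=1$, this derivative is zero without smoothness. Small noise makes $\tau$ timely, so the other values of $\tau$ have total weight at most $\delta$.

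Since $F\ge\beta/4$ and $1/\Delta\le\epsilon_0$,
$$|F'|\le2\epsilon_0F+\delta nH/\Delta\le3\epsilon_0F=\epsilon F.$$
Integrating $(\ln F)'$ between adjacent streams proves the lemma. ∎

Define the *blind cost* of a task by
$$K(T)=-\ln\ \max_Q\ \min_X\ \Pr_{o\sim Q}[(X(o),o)\in T].$$
Thus $e^{-K(T)}$ is the best success probability of an algorithm that ignores its input.

**Theorem 5.** *If an $\epsilon$-private algorithm solves $T$ with margin $R$ and failure $\beta$, then $\epsilon R\ge K(T)-\ln2$. Conversely, if $K(T)<\infty$, some $\epsilon$-private algorithm solves $T$ with failure $\beta$ and margin $O((K(T)+\ln(n/\beta))/\epsilon)$.*

*Proof.* For the lower bound, let $Q$ be the output law on the zero stream. Against $RX$, each $o$ has probability at most $e^{\epsilon R}Q(o)$. So $Q$ succeeds against every $X$ with probability at least $e^{-\epsilon R}/2$.

For the upper bound, take an optimal $Q$. Let $V_n$ be the indicator of $T$, and set
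$$V_{t-1}(x_{<t},o_{<t})=\min_{x_t}\sum_{o_t}Q(o_t\mid o_{<t})\,V_t(x_{\le t},o_{\le t}).$$
Backward induction gives $V_0=e^{-K(T)}$.

Let $W$ choose $o_t$ with probability proportional to $Q(o_t\mid o_{<t})V_t$. The normalizing constant is at least $V_{t-1}$. Hence $V_t$ stays positive, $W$ always succeeds, and $L_t\le V_t/V_0\le e^{K(T)}$.

Run Algorithm 1 with $m=1$ and $H=e^{K(T)}$. If the margin is at least $2\Delta$, all signs are rounded correctly. The algorithm then stays on throughout with probability at least $1-\beta/2$. ∎

### 6.2 Separations

**Theorem 6.** *Let $s$ be an integer with $4\sqrt{n\ln(4/\beta)}\le s\le n/4$. Consider $\mathrm{Edge}(s)$ with failure $\beta$.*

1. *Some $\epsilon$-private online algorithm has error $O((s^2/n+\ln n)/\epsilon)$, with no promise on the inputs. Every such algorithm has error $\Omega(s^2/(n\epsilon))$.*
2. *Every log-concave program of cost $\epsilon$ needs margin at least $s/(96\epsilon)$, and hence error $\Omega(s/\epsilon)$. One of them has error $4s/\epsilon$.*

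*Proof of (2).* Let the $x_t$ be independent fair signs, and play $a=Rx$. Fix a tree that succeeds with probability at least $1/2$.

Put $d_t=\mathbb E[o_tx_t\mid\sigma_{t-1}]$. If $p_+$ and $p_-$ are the laws of $\rho_t$ for the two values of $x_t$, then $|d_t|\le\mathrm{TV}(p_+,p_-)$. Two independent copies of $x_t$ differ with probability $1/2$, so $\mathbb E|d_t|\le2\,\mathrm{Inf}(\{t\})$. Theorem 2 gives $\mathbb E\sum_t|d_t|\le12\epsilon R$.

The martingale $\sum_t(o_tx_t-d_t)$ has variance at most $n$. By Chebyshev's and Markov's inequalities,
$$\frac12\le\Pr\Big[\sum_to_tx_t\ge s\Big]\le\frac{4n}{s^2}+\frac{24\epsilon R}{s}\le\frac14+\frac{24\epsilon R}{s}.$$
Thus $\epsilon R\ge s/96$.

For the upper bound, answer the first $4s$ queries by the sign of $a_t+\mathrm{Lap}(4s/\epsilon)$, and guess the rest. Each of the first answers is correct with conditional probability at least $3/4$. The count of correct minus incorrect answers therefore has total drift at least $2s$. By Azuma's inequality it falls below $s$ with probability at most $e^{-s^2/(2n)}\le\beta$. ∎

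Part (1) applies Algorithm 1 to a strategy that slightly favors the sign of each input. An alarm does no harm, because either answer is correct on the inputs that caused it. Appendix B gives the proof.

The separation persists inside the automaton model.

**Theorem 7.** *Let $n$ be large and $s=\lceil7\sqrt n\rceil$. For each $\epsilon\le1$ there is a complete DiP automaton, with four variables and polynomially many states, that is $\epsilon$-private at that value of its parameter. When fed the inputs interleaved with zeros, it solves $\mathrm{Edge}(s)$ with failure $1/4$ and margin $O(\log^2n/\epsilon)$.*

*Every complete, output-distinct, $\epsilon$-private DiP automaton needs margin $\Omega(\sqrt n/\epsilon)$ for this task, whatever its size and controller.*

The lower bound follows from Proposition 1 and Theorem 6(2). The automaton is constructed in Appendix C.

Finally, no margin task has a much larger gap. The proof is in Appendix A.

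**Proposition 8.** *If $K(T)\le n$, a sparse vector program of cost $\epsilon$ solves $T$ with failure $\beta$ and margin $O\big((\sqrt{nK(T)}+1)\ln^2(n/\beta)/(\beta\epsilon)\big)$.*

## 7 Related Work

**Comparison with [3, 4].** These papers decide whether a given automaton is private, and they compare models by the behaviors they can express. We compare models by the tasks they can solve. Theorem 3 is consistent with the strict gain in expressiveness noted in [4], since it allows a controller and a larger margin. Concurrent composition theorems [13] justify interleaving online mechanisms. Theorem 6 limits what interleaving can achieve when the components are log-concave. We know of no earlier simulation or separation of this kind.

**Stability tests and purification.** The alarm in Algorithm 1 follows propose-test-release [6], and the automaton of Theorem 7 contains a version of BetweenThresholds [2]. Those methods give approximate privacy. Mixing in an input-independent distribution to obtain pure privacy is a known device, developed systematically by Lin et al. [15]. Their loss scales with the dimension or the logarithm of the size of the output space, which here is of order $n$. Ours scales with $\ln H$. The charging argument in Appendix C is in the spirit of [5].

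**Packing bounds.** The lower bound in Theorem 5 is a packing argument [11]. The blind cost is an online analogue of the representation dimension of [1].

**Information and communication.** McGregor et al. [17] relate privacy to both quantities. Our simulation uses one-shot channel simulation [12, 14], lazy resampling as in the shrinking dartboard algorithm [10], and dyadic intervals as in continual counting [8]. The gap between $s$ and $s^2/n$ resembles the gap between causal and unrestricted source coding [19].

## 8 Discussion

**Margins.** Theorems 3, 5 and 7 guarantee accuracy only under a margin promise. The algorithms of Theorem 6 need no promise. Privacy always holds on all streams. We do not claim that sparse vector simulates log-concave programs on arbitrary real inputs.

**Completeness.** The automata of [4] may block when no guard holds. We exclude this, because Step 2 of Theorem 2 needs probabilities that sum to one. A blocking automaton is covered if it stays run-private after the missing cases are added as transitions to a halting state.

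**Efficiency.** The simulation and the general strategy of Theorem 5 may need exponential time. The strategy for Edge uses only a table of $O(n^2)$ numbers.

**Small advantage.** The separation factor is at most of order $n/s$. It is large when each answer needs to be only slightly better than a guess. It is also specific to pure privacy: under approximate privacy, BetweenThresholds answers every query that has a logarithmic margin [2].

## 9 Conclusions

For threshold tasks with a margin between $1/\epsilon$ and $n/\epsilon$, complete run-private automata are within a polylogarithmic factor of one-variable sparse vector, however many variables or affine operations they use. Hiding branches can reduce the margin from order $\sqrt n/\epsilon$ to polylogarithmic in $n$ over $\epsilon$. A verifier that bounds the privacy loss of each run separately cannot certify these better automata at their true cost.

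It remains open whether Theorem 3 holds without the margin promise. It would also be useful to find a decidable class of programs that contains Algorithm 1.

## A Simulation by Sparse Vector

A *protocol* has an encoder, which sees $x_t$ at the start of round $t$, and a decoder, which emits $o_t$ at its end. They share randomness and communicate in at most $2n$ scheduled *slots*. In a slot the encoder either *passes*, sending 0, or *speaks*, sending 1 followed by a word of a prefix-free code. The *charge* is the total number of bits sent in slots where it speaks.

We use the following fact from [14, proof of Theorem 1]. Let $\mu\ll\pi$ be distributions on a finite set. Given shared independent samples of $\pi$, an encoder that knows $\mu$ can select an index $Z$ whose sample has law $\mu$, with $\mathbb E\ln Z\le\mathrm{KL}(\mu\|\pi)+O(1)$. The index can be sent in $O(1+\ln Z)$ bits.

**Lemma 9.** *Suppose both parties know $\pi$. Suppose the encoder knows a distribution $\nu'\ll\pi$ and a measure $0\le\omega\le\nu'$ of mass $p$. Speaking with probability $p$, and then conveying a sample of $\omega/p$, has expected charge $O(p\ln n+1/n+\mathrm{KL}(\nu'\|\pi))$.*

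*Proof.* Put $z=\nu'/\pi$. Pointwise,
$$\omega\ln z\le2\omega+2\pi(z\ln z-z+1).$$
For $z\le e^2$ the first term suffices. For $z>e^2$ the second does, since $\omega\le\pi z$. Summing gives
$$p\,\mathrm{KL}(\omega/p\,\|\,\pi)\le p\ln(1/p)+2p+2\,\mathrm{KL}(\nu'\|\pi).$$
Finally, $p\ln(1/p)\le p\ln n+1/n$. ∎

Suppose both parties hold $Y\sim\nu$. To *test $Y$ against $\nu'$*, the encoder passes with probability $\min\{1,\nu'(Y)/\nu(Y)\}$, and $Y$ is kept. Otherwise the test *fails*, and $Y$ is replaced using Lemma 9 with $\omega=(\nu'-\nu)_+$. The result has law $\nu'$, and the test fails with probability $\mathrm{TV}(\nu,\nu')$.

**Lemma 10.** *For every log-concave tree of cost $\epsilon$ and every $R$, there is a protocol that, against every sign adversary $X$, produces a path with law $P_X$ at expected charge $O(\epsilon R\ln^3n+1)$.*

*Proof.* First fix a distribution of full support on the finite set of sign adversaries. Conditional laws below refer to the true execution under this distribution.

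*The protocol.* Split $(0,n]$ recursively into halves. This gives $2n-1$ intervals on at most $D=\lceil\log_2n\rceil+1$ levels, and each interval gets one slot. The procedure $\mathrm{Sim}(I,Y)$, for $I=(i,j]$, starts at $\rho_i$ with a shared plan $Y$ for $\rho_j$.

- If $j=i+1$, test $Y$ with $\nu=\mathrm{Law}(\rho_j\mid\sigma_i)$ against $\nu'=p_X$. The encoder knows $p_X$ from $x_{\le j}$. The result is $\rho_j$.
- Otherwise let $k$ be the midpoint, and let $Y_k$ be the node at which the path to $Y$ ends round $k$. Run $\mathrm{Sim}((i,k],Y_k)$ to obtain $\rho_k$. Put
$$\nu=\mathrm{Law}(\rho_j\mid x_{\le i},\rho_k),\qquad\nu'=\mathrm{Law}(\rho_j\mid\sigma_k).$$
If $\rho_k=Y_k$, test $Y$ against $\nu'$. If not, send a fresh sample of $\nu'$. Call the result $Y'$, and run $\mathrm{Sim}((k,j],Y')$.

In every slot, $\pi$ is the law of $\rho_j$ under $P_0$ given the current node. The initial plan is a shared sample of $\mathrm{Law}(\rho_n)$.

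*Correctness.* We claim that if $Y$ has law $\mathrm{Law}(\rho_j\mid\sigma_i)$ given $(X,\rho_i)$, then the result has law $p_X$ given $(X,\rho_i)$. This is clear for one round.

For a longer interval, induction gives the correct law for $\rho_k$. The first recursive call reads $Y$ only through $Y_k$. So, given $(X,Y_k,\rho_k)$ with $Y_k=\rho_k$, the plan has law $\nu$. In both cases, therefore, $Y'$ has law $\nu'$ given $(X,\rho_k)$. Induction now applies to the second call.

*Failed tests.* Let $\delta(I)=\mathbb E\,\mathrm{TV}(\nu,\nu')$. This bounds the probability that the slot of $I$ contains a failed test. We claim $\delta(I)\le2\,\mathrm{Inf}(I)$.

Let $\mu=\mathrm{Law}(\rho_j\mid\sigma_i)=\mathbb E[p_{X'}\mid\sigma_i]$. Convexity gives $\mathbb E\,\mathrm{TV}(\mu,p_X)\le\mathrm{Inf}(I)$, which settles the case of one round. Otherwise $\nu=\mu(\cdot\mid\rho_k)$ and $\nu'=\mathbb E[p_X(\cdot\mid\rho_k)\mid\sigma_k]$. Hence
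$$\delta(I)\le\mathbb E\,\mathrm{TV}\big(\mu(\cdot\mid\rho_k),p_X(\cdot\mid\rho_k)\big)\le2\,\mathbb E\,\mathrm{TV}(\mu,p_X).$$
The last step is the triangle inequality through the law that draws $\rho_k$ from $p_X$ and continues according to $\mu$.

*The charge.* By induction, if no test fails in $I$ or its subintervals, then all their slots pass and the plan is followed. So the encoder speaks in the slot of $I$ with probability at most $\sum_{I'\subseteq I}\delta(I')$.

By Theorem 2, the $\delta(I')$ sum to at most $12\epsilon R$ on each level. Each $I'$ lies in at most $D$ intervals. The expected number of speaking slots is therefore at most $12\epsilon RD^2$.

By convexity, $\mathbb E\,\mathrm{KL}(\nu'\|\pi)$ is at most $J((k,j])$ at a midpoint, and it equals $J(I)$ for one round. These terms sum to $O(\epsilon RD)$. Lemma 9 bounds the expected charge by some $B=O(\epsilon R\ln^3n+1)$ that does not depend on the distribution of $X$.

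*Removing the distribution.* Consider all protocols that produce $P_X$ for every $X$ at finite expected charge. Their vectors of expected charges, indexed by $X$, form a convex set, since protocols can be mixed with shared coins.

Suppose no such vector has all entries below $2B$. A separating hyperplane then gives a distribution on $X$ under which every such protocol has mean charge at least $2B$. Mix in the uniform distribution with weight $1/4$. The result has full support and forces mean charge at least $3B/2$, a contradiction. ∎

**Lemma 11.** *Let a protocol have expected charge at most $B$ against every sign adversary, where $B\ge1$. Put $c=\lceil2B/\gamma\rceil$, and suppose $\epsilon'R'\ge8c\ln(2(2n+c+1)/\gamma)$. Then a sparse vector program of cost $\epsilon'$ reproduces the protocol's outputs within total variation $\gamma$ against every adversary with margin $R'$.*

*Proof.* Make all the protocol's coins public. The controller plays the decoder and obtains each bit from sparse vector with cutoff $c$.

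To obtain the next bit, let $A$ be the set of current-length prefixes with margin $R'$ on whose signs the protocol sends the bits received so far, followed by a 1. Ask the query
$$q(a)=R'-\min\{2R',\mathrm{dist}_\infty(a,A)\}.$$
It is 1-Lipschitz. If the earlier bits were received correctly, it equals $R'$ when the next bit is 1 and $-R'$ otherwise.

The controller gives up when the charge reaches $c$. In the protocol this has probability at most $\gamma/2$. At most $2n+c$ queries are asked, and all bits are correct if every noise sample is below $R'/2$ in absolute value. This fails with probability at most $(2n+c+1)e^{-\epsilon'R'/(8c)}\le\gamma/2$. ∎

*Proof of Theorem 3.* Choose the tree with public coins, and apply Lemmas 10 and 11. Since $1\le\epsilon R\le n$, we have $c=O(\epsilon R\gamma^{-1}\ln^3n)$ and $\ln((n+c)/\gamma)=O(\ln(n/\gamma))$. ∎

*Proof of Proposition 8.* Take $Q$ and $W$ from Theorem 5, and write $K=K(T)$. In each round, test a shared sample of $\pi=Q(\cdot\mid o_{<t})$ against the next-output law of $W$.

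The expected KL terms sum to $\mathbb E\ln L_n\le K$. By the Pinsker and Cauchy–Schwarz inequalities, the expected number of failed tests is at most $\sqrt{nK/2}$. Lemma 9 gives expected charge $O((\sqrt{nK}+1)\ln n)$. Apply Lemma 11 with $\gamma=\beta$. ∎

## B Proof of Theorem 6(1)

**Lower bound.** Against independent fair signs, any $Q$ succeeds with probability at most $e^{-s^2/(2n)}$, by Hoeffding's inequality. So $K(\mathrm{Edge}(s))\ge s^2/(2n)$, and Theorem 5 applies.

**The strategy.** Let $Q$ be uniform, and let $Z_j$ denote a sum of $j$ fair signs. Put
$$H=1/\Pr[Z_n\ge2s],\qquad\eta=\ln(4H/\beta)/s,$$
$$\varphi(y)=e^{\eta\min\{y-2s,\,0\}},\qquad f_t(y)=\mathbb E\,\varphi(y+Z_{n-t}).$$
The strategy $W$ keeps $S_t=\sum_{j\le t}o_jx_j$. It emits $o\in\{\pm1\}$ with probability
$$\frac{f_t(S_{t-1}+ox_t)}{2f_{t-1}(S_{t-1})}.$$
This is a Doob transform of the simple random walk.

We have $L_t=f_t(S_t)/f_0(0)\le H$. Since $\ln f_t$ is $\eta$-Lipschitz, $W$ is $\kappa$-smooth with $\kappa=e^{2\eta}-1$. However the signs are chosen, $\Pr[S_n=y]=\Pr[Z_n=y]\,\varphi(y)/f_0(0)$. Therefore
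$$\Pr[S_n<s]\le He^{-\eta s}=\beta/4.$$

**Parameters.** Run Algorithm 1 with $m=2s$, and let $\alpha=2\Delta$. It is $\epsilon$-private by Lemma 4.

Take $y\in\{2s,2s+1\}$ with the parity of $n$. The standard binomial bound $\Pr[Z_n=y]\ge e^{-y^2/n}/(n+1)$ gives $\ln H=O(s^2/n+\ln n)$. Also $\ln(4/\beta)\le s^2/n$. Since $4\sqrt n\le s\le n/4$, it follows that $\eta=O(1)$, and so $m\kappa=O(s\eta)$. Hence $\alpha=O((s^2/n+\ln n)/\epsilon)$.

**Accuracy.** Let $c_t=1$ if $o_t$ is correct, and $c_t=-1$ otherwise. If $|a_t|\le\alpha$, then $c_t=1$. If $|a_t|>\alpha$, then $x_t=\operatorname{sign}a_t$ and $c_t=o_tx_t$. In that case $c_t$ has nonnegative conditional mean whether the algorithm is on or off, because $f_t$ is nondecreasing.

Each of the following events has probability at most $\beta/4$:

- the algorithm starts off;
- the noise is not small;
- the algorithm stays on throughout and $S_n<s$;
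- $\sum_{t:|a_t|>\alpha}c_t<-s$, by Azuma's inequality.

Suppose none of them occurs. If there is no alarm, then $\sum_tc_t\ge S_n\ge s$. If there is an alarm, at least $2s$ inputs have $|a_t|<\alpha$, so $\sum_tc_t\ge2s-s=s$. ∎

## C The Automaton of Theorem 7

**The strategy.** Let $\eta$ be the power of $1/2$ in $[4s/n,8s/n)$. Emit $x_t$ with probability $(1+\eta)/2$, and $-x_t$ otherwise, until $S_t=\sum_{j\le t}o_jx_j$ first reaches $2s$. Afterwards emit fair signs.

Since $1+y\le e^y$, this strategy is $H$-bounded relative to the uniform law, with $H=e^{2\eta s}=O(1)$. By Hoeffding's inequality it fails with probability at most $2e^{-s^2/(2n)}<0.01$. Each round needs $r=1+\log_2(1/\eta)$ fair coins.

**Hidden coins.** At two non-input states, store independent samples of $\mathrm{Lap}(b_0)$ in two variables. Then read an input, add $\mathrm{Lap}(b_0)$, and compare the result with both variables.

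If it lies between them, output *ok* and record their order in the control state. By symmetry the order is a fair coin, whatever the input was. Otherwise output *retry* and try again, halting after $n$ consecutive failures. On input 0 an attempt succeeds with probability $1/3$.

The automaton draws three coins at the start and exactly $r$ in every round. Set $b_0=2n(rn+3)/\epsilon$. The visible pattern of attempts is then $\epsilon/2$-private, and it is independent of the coin values.

**The automaton.** Put $\ell=\lceil\ln(nH)\rceil$, $b=40\ell/\epsilon$ and $R=\lceil10b\ell\rceil$. The other two variables store $lo=-R/2+\mathrm{Lap}(b)$ and $hi=R/2+\mathrm{Lap}(b)$. The automaton starts off with probability $1/8$.

In round $t$ it compares $a_t+\mathrm{Lap}(b)$ with both thresholds. The outcome $z_t$ is $+$ above both, $-$ below both, and $*$ otherwise. The first $*$ turns the automaton off. While on, it follows the strategy with $x_t=z_t$. While off, it emits fair signs. Apart from the answers and the pattern of attempts, its transitions output a fixed symbol.

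This automaton is complete and has polynomially many states. It does not satisfy the strong feasibility condition that [4] uses for its necessity theorem. Our lower bound does not assume that condition either.

**Accuracy.** With probability $1-o(1)$, all $n+2$ samples of $\mathrm{Lap}(b)$ are below $R/4$ in absolute value and no coin exhausts its attempts. On inputs with margin $R$, every $z_t$ is then the true sign. The failure probability is at most $1/8+0.01+o(1)<1/4$.

**Privacy.** The pattern of attempts determines which stream positions are data inputs. Given the pattern, it remains to show that the answers are $\epsilon/2$-private in those inputs. It suffices to treat full answer sequences, since prefixes are marginals. We have
$$F(a):=2^n\Pr[o\mid a]=\tfrac18+\tfrac78\,\mathbb E\,L,$$
where $L\le H$ is the likelihood ratio of the strategy on the rounds before the first $*$.

Given the thresholds, let $p_z(a_t)$ be the probability of outcome $z$, and put $\xi_t=b\,|p_{z_t}'(a_t)|/p_{z_t}(a_t)$. For Laplace noise, $\xi_t\le1$. Let $\Xi\le n$ be the sum of the $\xi_t$ up to and including the first $*$, or over all rounds if there is none. In any direction of $\ell_\infty$ norm at most 1,
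$$|F'|\le\tfrac78\,\mathbb E[L\,\Xi]/b.$$

Except with probability $2e^{-2\ell}$, we have $hi-lo\ge b$. In that case, integrating the Laplace density over a length $b$ next to either threshold gives $b|p_\pm'|\le2p_*$. Since $e^{\xi/5}\le1+\xi/4$ on $[0,1]$,
$$\mathbb E\big[e^{\xi_t/5}\mathbf 1_{z_t\ne*}\big]\le1-p_*+\tfrac14\cdot4p_*=1.$$
The running product of these factors is a nonnegative supermartingale. Its maximal inequality gives $\Pr[\Xi>10\ell+1]\le e^{-2\ell}$ for such thresholds.

Using $F\ge1/8$ and $e^{\ell}\ge nH$, we get, for large $n$,
$$|F'|\le\frac{10\ell+1}{b}F+\frac{3e^{-2\ell}nH}{b}\le\frac{10\ell+2}{b}F\le\frac\epsilon2F.$$
The answers and the pattern each cost at most $\epsilon/2$, so the automaton is $\epsilon$-private. ∎
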